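# On the Universality of Smoothing via Regularization of Parametric Minimax-Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The value of a parametric convex-concave game can be smoothed by adding $\varepsilon\|y\|^2-\varepsilon\|z\|^2$ to the payoff. We determine which smoothings arise in this way when the parameter ranges over a bounded open convex set and the strategy sets are closed convex, possibly unbounded, subsets of Hilbert spaces. The parameter gradient of the payoff satisfies Lipschitz and growth conditions, and only uniformly bounded approximate saddle points are required.

The regularizations are exactly the smoothings of uniformly continuous functions whose derivatives obey the natural scaling bounds. Every such family is, for all $\varepsilon\in(0,1)$ at once, the regularization of a single game with a payoff affine in the parameter. This covers mollifiers, Moreau envelopes of Lipschitz convex functions, and a dimension-free smoothing of an arbitrary Lipschitz function.

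For every modulus of continuity we find the sharp worst-case order of the regularization gap. For finite-dimensional games with strategy sets in unit balls, a smoothness constant of order $\log(1/\delta)$ is necessary and sufficient to approximate all 1-Lipschitz functions on the unit ball of $\mathbb R^n$ within $\delta$, whatever $n$ is.

**Keywords:** parametric minimax problems, Tikhonov regularization, smoothing, converse theorems, positive definite kernels

**Mathematics Subject Classification:** 90C31, 90C47, 49J35, 41A27

## 1. Introduction

Consider the two-level problem

$$f(x)\to\min,\quad\text{s.t. }x\in\mathcal G,\qquad f(x):=\inf_{y\in\mathcal Y}\sup_{z\in\mathcal Z}F(x,y,z),\tag{1.1}$$

where $F$ is smooth in $x$, convex in $y$ and concave in $z$. Levitin and Tichatschke [12] proposed to replace the *parametric minimax-function* $f$ by its regularization

$$f(\varepsilon,x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\left\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\right\}.\tag{1.2}$$

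For games in Euclidean spaces with non-empty bounded sets of saddle points they showed that $f(\varepsilon,\cdot)$ is continuously differentiable and differs from $f$ by $O(\varepsilon)$ on compact sets. They also observed that $f(\varepsilon,x)\to f(x)$ whenever the game has a value, with or without saddle points.

Formula (1.2) is usually regarded as one smoothing device among many, tied to a special class of functions. Other devices are mollifiers, Moreau envelopes and the Lasry–Lions regularization (see [4], [5], [11], [14]). We ask for the converse of the results in [12]:

*Which functions $f$, and which families of smooth approximations, are produced by (1.1) and (1.2)?*

We answer this for games in Hilbert spaces satisfying Assumptions 2.1–2.3 below. Let $f$ have modulus of continuity $\omega$. Let $u(\varepsilon,x)$ approximate $f$ within $\omega(\varepsilon)$, with first and second derivatives in $(\varepsilon,x)$ bounded by $\omega(\varepsilon)/\varepsilon$ and $\omega(\varepsilon)/\varepsilon^2$. Every regularization has this form for some $\omega$ (Theorem 3.1). Our main result, Theorem 5.1, is that **every such $u$ is the regularization of a game with value $f$**:

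$$f(\varepsilon,x)=u(\varepsilon,x)\qquad\text{for all }\varepsilon\in(0,1),\ x\in\mathcal G .$$

The payoff is affine in $x$, and its parameter gradient is affine in each strategy.

The quantitative side concerns the *gap* $\gamma(\varepsilon)$ between the two one-sided regularizations, which bounds both the error and $\varepsilon$ times the squared norm of the regularized saddle point. For $\mathcal G$ in the unit ball we obtain

$$\gamma(\varepsilon)\le C\,\omega^*(\varepsilon),\qquad \omega^*(\varepsilon):=\varepsilon\int_\varepsilon^\infty\frac{\omega(t)}{t^2}\,dt,\tag{1.3}$$

with an absolute constant $C$. For every $\omega$ this order is best possible (Corollary 6.3). In particular:

- For $0<\alpha<1$, the values of games with $\gamma(\varepsilon)=O(\varepsilon^\alpha)$ are exactly the $\alpha$-Hölder functions.
- Every Lipschitz function is the value of a game for which (1.2) has error $O(\varepsilon)$ and an $O(1/\varepsilon)$-Lipschitz gradient. In the worst case the gap is necessarily of order $\varepsilon\log(1/\varepsilon)$, and the logarithm cancels between the two players.
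- The finite-dimensional games of [12], with strategy sets in unit balls, approximate every 1-Lipschitz function within $\delta$ with a smoothness constant $O(\log(1/\delta))$ independent of the dimension. No smaller order is possible (Corollary 6.4).

The exact representation uses infinite-dimensional strategy spaces and unbounded strategy sets. The game is built from $u$, so the theorem describes the reach of (1.2) and is not a cheaper way of computing $u$.

Minimax representations of Lipschitz functions by affine functions are well known (see [7], [8]). There the index sets carry no Hilbert geometry, and regularization is not considered. The values of one-parameter polynomial matrix games are characterized in [2]. Interpolation of finitely many data by convex-concave functions is studied in [9], and Lemma 2.7 is a statement of that type for unbounded families. The function $\omega^*$ occurs in the estimate $\|f(A)-f(B)\|\le C\omega^*(\|A-B\|)$ of Aleksandrov and Peller [1] for self-adjoint operators. From that theory we borrow the idea of writing divided differences as inner products, and the use of the Hilbert matrix for lower bounds [10]. We know of no earlier description of the families (1.2).

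Section 2 contains the assumptions and auxiliary results. Section 3 gives the direct estimates, which follow the argument of [12]. In Section 4 we construct the regularized saddle points before any payoff is defined, and in Section 5 we fit a payoff to them. Section 6 contains the lower estimates.

## 2. General assumptions and preliminary results

Throughout, $\mathcal G$ is a non-empty open convex subset of the unit ball of a real Hilbert space $\mathbf X$ with norm $|\cdot|$, and $\mathcal P:=(0,1)\times\mathcal G$. The letters $c,C$ denote positive absolute constants. Put

$$\varphi(x,y):=\sup_{z\in\mathcal Z}F(x,y,z),\qquad\psi(x,z):=\inf_{y\in\mathcal Y}F(x,y,z),$$

$$f^+(\varepsilon,x):=\inf_{y\in\mathcal Y}\{\varphi(x,y)+\varepsilon\|y\|^2\},\qquad f^-(\varepsilon,x):=\sup_{z\in\mathcal Z}\{\psi(x,z)-\varepsilon\|z\|^2\},$$

$$\gamma(\varepsilon):=\sup_{x\in\mathcal G}\{f^+(\varepsilon,x)-f^-(\varepsilon,x)\}.$$

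By a *game with constant $\kappa$* we mean a triple $(\mathcal Y,\mathcal Z,F)$ with the following three properties.

**Assumption 2.1.** $\mathcal Y,\mathcal Z$ are non-empty closed convex sets in real Hilbert spaces. The function $F:\mathcal G\times\mathcal Y\times\mathcal Z\to\mathbb R$ is continuous, convex in $y$ and concave in $z$.

**Assumption 2.2.** $F$ is differentiable in $x$, and $\kappa\ge1$ is such that, for every $R\ge1$ and all strategies of norm at most $R$,

$$|\nabla_xF(x,y,z)|\le\kappa R^2,$$

$$|\nabla_xF(x,y,z)-\nabla_xF(x',y',z')|\le\kappa R^2|x-x'|+\kappa R(\|y-y'\|+\|z-z'\|).$$

**Assumption 2.3.** $\gamma(\varepsilon)\to0$ as $\varepsilon\to+0$.

Assumption 2.2 allows the growth of a bilinear map. Assumption 2.3 says that, for each $\delta>0$, the inequality $\varphi(x,y)-\psi(x,z)\le\delta$ has solutions bounded uniformly in $x$. It implies $\inf_y\varphi=\sup_z\psi=f$, and we call $f$ the *value*. If there are uniformly bounded saddle points, then $\gamma(\varepsilon)=O(\varepsilon)$. Since $\varphi\ge\psi$, the function $\gamma$ is non-decreasing and $\gamma(\varepsilon)/\varepsilon$ is non-increasing.

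By [6, Chap. VI, Props. 2.1, 2.2], a continuous convex-concave function on closed convex subsets of Hilbert spaces has a saddle point if the sets are bounded, or if it is coercive in each variable. Hence (1.2) has a saddle point $(y(\varepsilon,x),z(\varepsilon,x))$, which is unique by strict convexity and concavity.

A *modulus* is a non-decreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$ and constant on $[1,\infty)$, such that $\omega(0)=\omega(+0)=0$ and $\omega(t)/t$ is non-increasing. Such a function is subadditive. We write

$$N(r):=\int_r^\infty\omega(t)t^{-2}dt,\qquad\omega^*(r)=rN(r)=\int_1^\infty\omega(r\tau)\tau^{-2}d\tau .$$

Thus $N$ is decreasing, $\omega^*$ is non-decreasing, $\omega\le\omega^*$ and $\omega^*(+0)=0$.

**Definition 2.4.** A differentiable function $u$ on $\mathcal P$ is an *$\omega$-smoothing* of $f:\mathcal G\to\mathbb R$ if

$$|f(x)-f(x')|\le\omega(|x-x'|),\qquad|u(\varepsilon,x)-f(x)|\le\omega(\varepsilon),\qquad|\nabla u(\varepsilon,x)|\le\frac{\omega(\varepsilon)}{\varepsilon},$$

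and, for each $\varepsilon\in(0,1)$, $\nabla u$ is Lipschitz on $[\varepsilon,1)\times\mathcal G$ with constant $\omega(\varepsilon)/\varepsilon^2$. The gradient is taken in $(\varepsilon,x)$.

**Remark 2.5.** The following are $\omega$-smoothings with $\omega(t)=M\min\{t,1\}$ for a suitable $M$:

- the mollification $\int f(x+\varepsilon\xi)\varrho(\xi)d\xi$ of a Lipschitz function on $\mathbb R^n$, where $\varrho$ is a smooth compactly supported density;
- the Moreau envelope of a Lipschitz convex function on $\mathbf X$;
- the function $\varepsilon\log\sum_i\exp(l_i(x)/\varepsilon)$, for finitely many continuous affine functions $l_i$.

**Proposition 2.6.** *If $|f(x)-f(x')|\le\omega(|x-x'|)$ on $\mathcal G$, then $f$ has a $C\omega$-smoothing.*

*Proof.* Let $t=2^{-j}$, $j\ge0$, and $L=\omega(t)/t$. Since $\omega(d)\le\omega(t)+Ld$, the $L$-Lipschitz function $g(x)=\inf_{a\in\mathcal G}\{f(a)+L|x-a|\}$ is within $\omega(t)$ of $f$ on $\mathcal G$. The Lasry–Lions regularization [11], [3] gives an $L$-Lipschitz function $f_j$ with $|f_j-g|\le Lt$ whose gradient is $CL/t$-Lipschitz.

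Take a smooth $\theta\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. Put

$$u(\varepsilon,x)=\sum_{j\ge0}\theta(j+\log_2\varepsilon)f_j(x).$$

Only terms with $\varepsilon/2<2^{-j}<2\varepsilon$ occur, and the corresponding $f_j$ are within $C\omega(\varepsilon)$ of $f$ and of each other. The derivatives of the weights sum to zero, so differentiation gives the required bounds. $\square$

**Lemma 2.7.** *Let $\mathcal Y,\mathcal Z$ be the closed convex hulls of non-empty families $\{y_i\}$, $\{z_j\}$ in Hilbert spaces. Let $\alpha,\beta$ be linear functionals of norm at most 1, with $1+\|y\|\le K_0\alpha(y)$ on $\mathcal Y$. Let $\ell_j$ on $\mathcal Y$ and $g_i$ on $\mathcal Z$ be affine functions with Lipschitz constants $K_0\beta(z_j)$ and $K_0\alpha(y_i)$, respectively, such that*

$$\ell_j(y_i)\le g_i(z_j)\quad\text{for all }i,j.\tag{2.1}$$

*Then there is a convex-concave function $F_0$ on $\mathcal Y\times\mathcal Z$, Lipschitz on bounded sets, with $F_0(\cdot,z_j)\ge\ell_j$ and $F_0(y_i,\cdot)\le g_i$ for all $i,j$.*

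*Proof.* For a finitely supported probability vector $\nu$ let $\ell_\nu=\sum\nu_j\ell_j$ and $z_\nu=\sum\nu_jz_j$. Then $\ell_\nu(y_i)\le g_i(z_\nu)$, and $\ell_\nu$ has Lipschitz constant $K_0\beta(z_\nu)\le K_0\|z_\nu\|$. Fixing one index $i$, we find a constant $K_1>0$ with

$$\ell_\nu(y)\le g_i(z_\nu)+K_0\|z_\nu\|\,\|y-y_i\|\le K_1\alpha(y)(1+\|z_\nu\|).$$

With $K=K_0+2K_1$ define

$$F_0(y,z):=\sup_\nu\left\{\ell_\nu(y)-K\alpha(y)\|z-z_\nu\|\right\}.\tag{2.2}$$

The expression in braces is at most $\alpha(y)(K_1+K\|z\|-K_1\|z_\nu\|)$. On a bounded set of pairs $(y,z)$, the supremum can therefore be restricted to those $\nu$ for which $z_\nu$ lies in a fixed ball. The remaining functions are equi-Lipschitz there, so $F_0$ is finite and Lipschitz on bounded sets.

The expression in braces is affine in $y$ and jointly concave in $(\nu,z)$, so $F_0$ is convex-concave. Taking $\nu$ concentrated at $j$ gives $F_0(\cdot,z_j)\ge\ell_j$. Finally,

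$$\ell_\nu(y_i)-K\alpha(y_i)\|z-z_\nu\|\le g_i(z_\nu)-K_0\alpha(y_i)\|z-z_\nu\|\le g_i(z).\qquad\square$$

## 3. Differentiability of the regularized function and estimates for $|f(\varepsilon,x)-f(x)|$

From now on points of $\mathcal P$ are written $p=(r,a)$ and $q=(s,b)$.

**Theorem 3.1.** *For a game with constant $\kappa$,*

$$|f(\varepsilon,x)-f(x)|\le\gamma(\varepsilon),\qquad\|y(\varepsilon,x)\|^2+\|z(\varepsilon,x)\|^2\le\gamma(\varepsilon)/\varepsilon.\tag{3.1}$$

*The regularization (1.2) is an $\omega$-smoothing of $f$, where $\omega(t)=C\kappa^2(t+\gamma(t))$ for $0<t\le1$. Its gradient at $(\varepsilon,x)$ is $(\|y\|^2-\|z\|^2,\nabla_xF(x,y,z))$, evaluated at the regularized saddle point.*

*Proof.* Let $\hat F(p,y,z)=F(a,y,z)+r\|y\|^2-r\|z\|^2$, with saddle point $(y_p,z_p)$ and value $f(p)$. By strong convexity and concavity,

$$\hat F(p,y_p,z)+r\|z-z_p\|^2\le f(p)\le\hat F(p,y,z_p)-r\|y-y_p\|^2\tag{3.2}$$

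for all strategies $y,z$. Consequently

$$f^-(p)+r\|y_p\|^2\le f(p)\le f^+(p)-r\|z_p\|^2.\tag{3.3}$$

Since also $f^-(p)\le f(a)\le f^+(p)$, this proves (3.1). Using (3.2) at $p$ and at $q$, we get

$$f(q)-f(p)\le\hat F(q,y_p,z_q)-\hat F(p,y_p,z_q)-s\|y_q-y_p\|^2-r\|z_q-z_p\|^2.\tag{3.4}$$

Let $r,s\ge\varepsilon$ and $R^2=1+\gamma(\varepsilon)/\varepsilon$. All the saddle points involved have norm at most $R$. For such strategies $\nabla_p\hat F$ is bounded by $C\kappa R^2$, and it is $C\kappa R^2$-Lipschitz in $p$ and $C\kappa R$-Lipschitz in $(y,z)$.

Add (3.4) to the same inequality with $p$ and $q$ interchanged. With $d^2=\|y_q-y_p\|^2+\|z_q-z_p\|^2$, this gives $(r+s)d^2\le C\kappa R|q-p|\,d$. Hence $d\le C\kappa R|q-p|/\varepsilon$.

The same two inequalities now show that $f(p)$ is differentiable with gradient $\nabla_p\hat F(p,y_p,z_p)$. This gradient is bounded by $C\kappa R^2$ and is $C\kappa^2R^2/\varepsilon$-Lipschitz on $[\varepsilon,1)\times\mathcal G$. Finally, $|f(a)-f(b)|\le2\gamma(\varepsilon)+C\kappa R^2|a-b|$, and for $a\ne b$ we take $\varepsilon=|a-b|/2$. $\square$

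## 4. Construction of the vector functions $y(\varepsilon,x)$ and $z(\varepsilon,x)$

Fix an $\omega$-smoothing $u$ of $f$. We look for vectors $y_p,z_p$ which satisfy the necessary condition (3.4) with $u$ in place of the regularization. Put

$$w=b-a,\qquad\rho=(r^2+s^2+|w|^2)^{1/2},\qquad D(p,q)=\omega(\rho)\,\frac{|q-p|^2}{\rho^2}.$$

Note that $|q-p|^2=\rho^2-2rs$.

A *system with constant $\kappa$* consists of two families $\{y_p\},\{z_p\}$, $p\in\mathcal P$, in Hilbert spaces and an $\mathbf X$-valued bilinear map $B$ on the product of their linear spans. We require

$$|B(y,z)|\le\kappa\|y\|\,\|z\|\tag{4.1}$$

whenever at least one of $y,z$ is a *non-negative* combination of the vectors of its family. Asking for (4.1) only in this case is what will keep the constants independent of $\dim\mathbf X$.

For a payoff $F_0(y,z)+\langle x,B(y,z)\rangle$, the right-hand side of (3.4) equals

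$$\mathcal R(p,q):=\langle w,B(y_p,z_q)\rangle+(s-r)(\|y_p\|^2-\|z_q\|^2)-s\|y_q-y_p\|^2-r\|z_q-z_p\|^2.\tag{4.2}$$

Expanding the squares, we also have

$$\begin{aligned}\mathcal R(p,q)={}&\langle w,B(y_p,z_q)\rangle+2s\langle y_p,y_q\rangle+2r\langle z_p,z_q\rangle\\&-r(\|y_p\|^2+\|z_p\|^2)-s(\|y_q\|^2+\|z_q\|^2).\end{aligned}\tag{4.3}$$

In a direct sum of two systems the functions $\mathcal R$ add, and (4.1) holds with the larger constant. Multiplying all vectors by $\sqrt K$ multiplies $\mathcal R$ by $K$ and preserves (4.1).

Our first system reproduces $u$ up to an error $CD$. The second provides a surplus $cD$.

**Lemma 4.1.** *There is a system with constant 1 such that $\|y_p\|^2+\|z_p\|^2\le9\omega(r)/r$ and*

$$(\|y_p\|^2-\|z_p\|^2,\ B(y_p,z_p))=\nabla u(p),\tag{4.4}$$

$$|\langle w,B(y_p,z_q)\rangle|\le2\omega(\rho),\qquad\mathcal R(p,q)\ge u(q)-u(p)-CD(p,q).\tag{4.5}$$

*Proof.* The kernel

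$$\frac{2rs}{\rho^2}=2rs\int_0^\infty e^{-\tau r^2}e^{-\tau s^2}e^{-\tau|w|^2}d\tau$$

is positive definite and equals 1 for $p=q$. So there are unit vectors $\vartheta_p$ with $\langle\vartheta_p,\vartheta_q\rangle=2rs/\rho^2$, and then $\|\vartheta_p-\vartheta_q\|=\sqrt2|q-p|/\rho$.

Let $m_r=2\sqrt{\omega(r)/r}$, so that $|\nabla u(p)|\le m_r^2/4$. Define

$$y_p=\left(m_r^{-1}\nabla_xu(p)\otimes\vartheta_p,\ \eta_p\right),\qquad z_p=m_r\vartheta_p,$$

$$\eta_p=\left(m_r^2+\partial_\varepsilon u(p)-m_r^{-2}|\nabla_xu(p)|^2\right)^{1/2}\ge m_r/\sqrt2 .$$

Here $\otimes$ is the Hilbert tensor product. Let $B$ be the contraction given by $B((h\otimes\vartheta,\eta),z)=\langle\vartheta,z\rangle h$, which has norm at most 1. The norm bound and (4.4) are immediate. Moreover,

$$m_rm_s\langle\vartheta_p,\vartheta_q\rangle=8\sqrt{\omega(r)\omega(s)}\,\frac{\sqrt{rs}}{\rho^2}\le\frac{8\omega(\rho)}{\rho}.$$

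This gives the first inequality in (4.5), and also $\langle y_p,y_q\rangle\ge-\omega(\rho)/\rho$.

Suppose $|q-p|\ge\rho/4$, so that $D\ge\omega(\rho)/16$. Each term of (4.3) is at least $-C\omega(\rho)$, and $|u(q)-u(p)|\le3\omega(\rho)$. This proves the second inequality in (4.5).

Suppose $|q-p|<\rho/4$. Then $\rho/3\le r,s\le\rho$, so $m_r$ and $m_s$ are comparable to $m=\sqrt{\omega(\rho)/\rho}$. The monotonicity properties of $\omega$ and Definition 2.4 give

$$|m_r-m_s|\le Cm\frac{|q-p|}{\rho},\qquad|\nabla u(q)-\nabla u(p)|\le Cm^2\frac{|q-p|}{\rho}.$$

Hence $\|y_q-y_p\|+\|z_q-z_p\|\le Cm|q-p|/\rho$. By (4.2) and (4.4), $\mathcal R(p,q)$ differs from $\langle\nabla u(p),q-p\rangle$ by at most $Cm^2|q-p|^2/\rho=CD$. By Taylor's formula, so does $u(q)-u(p)$. $\square$

**Lemma 4.2.** *There is a system with an absolute constant and with $y_p=z_p=:v_p$ such that $\|v_p\|^2\le CN(r)$, one coordinate of $v_p$ equals $\sqrt{N(r)}$, $B(v_p,v_p)=0$, and*

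$$\langle w,B(v_p,v_q)\rangle\ge c\,\omega(\rho)\frac{|w|^2}{\rho^2},\qquad\mathcal R(p,q)\ge cD(p,q).\tag{4.6}$$

*Proof.* Let $W$ be a centered Gaussian process, linear on $\mathbf X$, with $\mathbb E\,W(a)W(b)=\langle a,b\rangle$. Let $\mathcal H$ be the complex $L^2$-space of its probability space, regarded as a real Hilbert space. Put $e_a=e^{iW(a)}$, and let $T_h$ be multiplication by $iW(h)$. On the span of the $e_a$ the operator $T_h$ is skew-symmetric, and

$$\langle e_a,e_b\rangle=e^{-|w|^2/2},\qquad\langle T_he_a,e_b\rangle=\langle h,w\rangle e^{-|w|^2/2},$$

$$\langle T_he_a,T_he_b\rangle=(|h|^2-\langle h,w\rangle^2)e^{-|w|^2/2}\le|h|^2\langle e_a,e_b\rangle .$$

So $\|T_hv\|\le|h|\,\|v\|$ for non-negative combinations $v$ of the $e_a$. By skew-symmetry,

$$|\langle T_hv,v'\rangle|\le|h|\,\|v\|\,\|v'\|\tag{4.7}$$

whenever one of $v,v'$ is such a combination.

On $(0,\infty)$ consider the measure $d\mu=\omega(t)t^{-2}dt$ and the functions

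$$\zeta_r(t)=(1-r/t)_+,\qquad\chi_r(t)=\frac t{t+r},\qquad\Phi_p(t)=\zeta_r(t)e_{a/t}.$$

Define

$$v_p=\left(\Phi_p,\ 5\chi_r,\ \sqrt{N(r)}\right)\in L^2(\mu;\mathcal H)\oplus L^2(\mu)\oplus\mathbb R .$$

We have $\|\Phi_p\|^2\le N(r)$ and $\|\chi_r\|^2\le\omega(r)/r+N(r)\le2N(r)$. For vectors $v,v'$ of the span, with first components $\Phi,\Phi'$, put

$$\langle h,B(v,v')\rangle=\lambda\int\langle T_h\Phi(t),\Phi'(t)\rangle\,d\mu(t).$$

The absolute constant $\lambda\ge1$ is chosen below. By (4.7), inequality (4.1) holds with $\kappa=\lambda$. Writing $G=e^{-|w|^2/(2t^2)}$, we have

$$B(v_p,v_q)=\lambda\int\zeta_r\zeta_sG\,\frac wt\,d\mu .$$

In particular, $B(v_p,v_p)=0$. Integrating only over $2\rho\le t\le4\rho$, where $\zeta_r,\zeta_s,G\ge1/2$, we obtain

$$I:=\int\zeta_r\zeta_sG\,\frac{|w|^2}t\,d\mu\ge c\,\omega(\rho)\frac{|w|^2}{\rho^2}.\tag{4.8}$$

This proves the first part of (4.6).

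By (4.3), $\mathcal R=\lambda I-2\langle sv_q-rv_p,v_q-v_p\rangle$. The last coordinate makes a non-negative contribution, because $\sqrt{N(r)}$ decreases and $r\sqrt{N(r)}$ increases. Using $r\chi_r=t(1-\chi_r)$, we get $\mathcal R\ge\lambda I-I_1+I_2$, where

$$I_1=2(r+s)\int\zeta_r\zeta_s(1-G)\,d\mu,$$

$$I_2=\int\left[50\,t(\chi_s-\chi_r)^2-2(s\zeta_s-r\zeta_r)(\zeta_s-\zeta_r)\right]d\mu .$$

In $I_1$ only $t>\max\{r,s\}$ contributes. If in addition $t\ge|w|$, then

$$2(r+s)(1-G)\le2|w|^2/t\le4G|w|^2/t,$$

so this range contributes at most $4I$. The range $\max\{r,s\}<t<|w|$ contributes at most $2(r+s)\omega(\rho)/\max\{r,s\}\le4\omega(\rho)$, and it is empty unless $\rho^2\le3|w|^2$. By (4.8), $I_1\le CI$. We fix $\lambda$ so that $\lambda I-I_1\ge I$.

To estimate $I_2$, assume by symmetry that $r\le s$. Then

$$(s\zeta_s-r\zeta_r)(\zeta_s-\zeta_r)\le r(\zeta_s-\zeta_r)^2,$$

and both sides vanish if $r\ge t$. Since $|\partial_r\zeta_r|\le4|\partial_r\chi_r|$ almost everywhere, the right-hand side is at most $16\,t(\chi_s-\chi_r)^2$. Therefore

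$$I_2\ge18\int_{2\rho}^{4\rho}t(\chi_s-\chi_r)^2d\mu\ge c\,\omega(\rho)\frac{(s-r)^2}{\rho^2}.$$

Together with (4.8) this gives $\mathcal R\ge cD$. $\square$

**Proposition 4.3.** *There is a system with an absolute constant which satisfies (4.4) and*

$$\|y_p\|^2+\|z_p\|^2\le CN(r),\tag{4.9}$$

$$u(q)-u(p)\le\mathcal R(p,q),\tag{4.10}$$

$$f(b)-f(a)\le\langle w,B(y_p,z_q)\rangle+C\omega(\max\{r,s\}).\tag{4.11}$$

*Moreover, there are linear functionals $\alpha,\beta$ of norm at most 1 with $\alpha(y_p)=\beta(z_p)=\sqrt{N(r)}$.*

*Proof.* Take the direct sum of the system of Lemma 4.1 and $\sqrt K$ times the system of Lemma 4.2, where $K\ge1$ is a sufficiently large absolute constant. Then (4.4), (4.9) and (4.10) hold, and the last coordinates give $\alpha$ and $\beta$. Furthermore,

$$\langle w,B(y_p,z_q)\rangle\ge\left(cK|w|^2/\rho^2-2\right)\omega(\rho).$$

If $|w|\ge\max\{r,s\}$, then $|w|^2\ge\rho^2/3$, and for large $K$ the right-hand side is at least $\omega(\rho)\ge f(b)-f(a)$. Otherwise $\rho\le2\max\{r,s\}$, and (4.11) follows from $f(b)-f(a)\le\omega(\rho)$. $\square$

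## 5. Representation of smoothings by regularized games

**Theorem 5.1.** *Let $u$ be an $\omega$-smoothing of $f$. Then there is a game with an absolute constant $\kappa$ and a payoff*

$$F(x,y,z)=F_0(y,z)+\langle x,B(y,z)\rangle,$$

*where $B$ is affine in each argument, such that:*

(i) *the value of the game is $f$;*

(ii) *$f(\varepsilon,x)=u(\varepsilon,x)$ for all $(\varepsilon,x)\in\mathcal P$;*

(iii) *$\gamma(\varepsilon)\le C\omega^*(\varepsilon)$ for $0<\varepsilon<1$.*

*Proof.* Take the system of Proposition 4.3, and let $\mathcal Y,\mathcal Z$ be the closed convex hulls of $\{y_p\}$ and $\{z_p\}$. On the convex hulls, (4.1) gives

$$|B(y,z)-B(y',z')|\le\kappa\left(\|y-y'\|\,\|z\|+\|y'\|\,\|z-z'\|\right).$$

So $B$ extends to $\mathcal Y\times\mathcal Z$, is affine in each argument, and keeps these bounds. Assumption 2.2 will therefore hold for any choice of $F_0$.

Introduce the affine functions

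$$\ell_q(y)=u(q)+s(\|y_q\|^2+\|z_q\|^2)-2s\langle y_q,y\rangle-\langle b,B(y,z_q)\rangle,$$

$$g_p(z)=u(p)-r(\|y_p\|^2+\|z_p\|^2)+2r\langle z_p,z\rangle-\langle a,B(y_p,z)\rangle,$$

$$\ell_q^0(y)=f(b)-\langle b,B(y,z_q)\rangle,\qquad g_p^0(z)=f(a)-\langle a,B(y_p,z)\rangle .$$

The first two will determine the regularized values, and the last two the value of the game itself. In the comparisons below, $\ell_q,\ell_q^0$ are evaluated at $y_p$, and $g_p,g_p^0$ at $z_q$.

By (4.3), the inequalities (4.10) and (4.11) read

$$\ell_q\le g_p,\qquad\ell_q^0\le g_p^0+C\omega(\max\{r,s\}).$$

By (4.9), the monotonicity of $N$ and Definition 2.4,

$$|\ell_q-\ell_q^0|\le C\omega^*(s)\ \text{ if }s\le r,\qquad|g_p-g_p^0|\le C\omega^*(r)\ \text{ if }r\le s .$$

If $r\le s$, it follows that

$$\ell_q\le g_p\le g_p^0+C\omega^*(r),\qquad\ell_q^0\le g_p^0+C\omega(s)\le g_p+C\omega^*(s).$$

If $s\le r$, it follows that

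$$\ell_q\le\ell_q^0+C\omega^*(s)\le g_p^0+C\omega^*(r),\qquad\ell_q^0\le\ell_q+C\omega^*(s)\le g_p+C\omega^*(s).$$

Hence, for a suitable absolute constant $C_1$ and all $p,q$,

$$\max\{\ell_q,\ \ell_q^0-C_1\omega^*(s)\}\le\min\{g_p,\ g_p^0+C_1\omega^*(r)\}.\tag{5.1}$$

We apply Lemma 2.7, attaching to $z_q$ both functions on the left of (5.1) and to $y_p$ both functions on the right. Condition (2.1) is (5.1). Since $|a|,|b|,r,s\le1$, the Lipschitz constants of these functions are at most $C\sqrt{N(s)}=C\beta(z_q)$ and $C\sqrt{N(r)}=C\alpha(y_p)$, respectively. The inequality $1+\|y\|\le K_0\alpha(y)$ holds at the points $y_p$ for some $K_0$, by (4.9) and $N(r)\ge N(1)>0$. By convexity it holds on $\mathcal Y$.

Let $F_0$ be the function given by the lemma. Then $F$ satisfies Assumption 2.1. The inequalities $F_0(\cdot,z_p)\ge\ell_p$ and $F_0(y_p,\cdot)\le g_p$ become

$$F(a,y,z_p)+r\|y\|^2-r\|z_p\|^2\ge u(p)+r\|y-y_p\|^2,$$

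$$F(a,y_p,z)+r\|y_p\|^2-r\|z\|^2\le u(p)-r\|z-z_p\|^2 .$$

Thus $(y_p,z_p)$ is the regularized saddle point at $p$, with value $u(p)$. This proves (ii).

The other two families of inequalities give

$$f(a)-C_1\omega^*(r)\le\psi(a,z_p),\qquad\varphi(a,y_p)\le f(a)+C_1\omega^*(r).\tag{5.2}$$

Letting $r\to+0$ proves (i). Combining (5.2) with (4.9) proves (iii), and hence Assumption 2.3. $\square$

Theorems 3.1 and 5.1 and Proposition 2.6 yield the following two corollaries.

**Corollary 5.2.** *A function on $\mathcal P$ is the regularization (1.2) of a game satisfying Assumptions 2.1–2.3 if and only if it is an $\omega$-smoothing of some function for some modulus $\omega$.*

**Corollary 5.3.** *For games satisfying Assumptions 2.1–2.3:*

(i) *the values are exactly the uniformly continuous functions on $\mathcal G$;*

(ii) *for $0<\alpha<1$, the values of games with $\gamma(\varepsilon)=O(\varepsilon^\alpha)$ are exactly the $\alpha$-Hölder functions;*

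(iii) *every 1-Lipschitz function is the value of a game with an absolute constant $\kappa$ for which, when $0<\varepsilon<1$,*

$$|f(\varepsilon,x)-f(x)|\le C\varepsilon,\qquad|\nabla_xf(\varepsilon,x)|\le C,\qquad\gamma(\varepsilon)\le C\varepsilon\left(1+\log\tfrac1\varepsilon\right),$$

*and $\nabla_xf(\varepsilon,\cdot)$ is $C/\varepsilon$-Lipschitz.*

Indeed, for $\omega(t)=\min\{t,1\}^\alpha$ and $\varepsilon\le1$ we have $\omega^*(\varepsilon)\le\varepsilon^\alpha/(1-\alpha)$ if $\alpha<1$, and $\omega^*(\varepsilon)=\varepsilon(1+\log(1/\varepsilon))$ if $\alpha=1$.

**Remark 5.4.** The behaviour of the regularized gradients depends on the game and not only on its value. Taking for $u$ a mollification, we see that every Lipschitz function on $\mathbb R^n$ has a representation on $\mathcal G$ in which all limits of $\nabla_xf(\varepsilon,x')$, as $x'\to x$ and $\varepsilon\to0$, are Clarke subgradients at $x$. On the other hand, take

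$$u(\varepsilon,x)=\sum_{j\ge0}\theta(j+\log_2\varepsilon)\,2^{-j}\sin(2^jx),\qquad x\in(-1,1),$$

with $\theta$ as in Proposition 2.6. This gives a game with value $0$ and error $O(\varepsilon)$ for which these limits fill $[-1,1]$ at every point.

We now return to the finite-dimensional setting of [12].

**Theorem 5.5.** *Let $\mathbf X=\mathbb R^n$, let $u$ be an $\omega$-smoothing of $f$, let $0<t<1$, and let $\mathcal P_0\subset[t,1)\times\mathcal G$ be finite. There is a game in Euclidean spaces, with an absolute constant $\kappa$ and a payoff of the form given in Theorem 5.1, such that:*

(i) *its strategy sets are polytopes contained in the balls of radius $C\sqrt{N(t)}$ about the origin;*

(ii) *its value differs from $f$ by at most $C\omega^*(t)$ on $\mathcal G$;*

(iii) *its regularization has the same values and gradients as $u$ on $\mathcal P_0$.*

*Proof.* Add to $\mathcal P_0$ the points $(t,a)$, where $a$ runs through a finite $t$-net of $\mathcal G$. Repeat the proof of Theorem 5.1 with the points of $\mathcal P_0$ only, working in the linear spans of the corresponding vectors.

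Statement (i) follows from (4.9). Statement (iii) follows from the saddle point inequalities, (4.4) and the gradient formula in Theorem 3.1. By (5.2), the value is within $C\omega^*(t)$ of $f$ on the net. The value is $CN(t)$-Lipschitz by (4.1), and $f$ has modulus $\omega\le\omega^*$. This gives (ii). $\square$

In this case (2.2) defines a continuous function on the whole space. So these games satisfy the assumptions of [12].

## 6. Lower estimates for the gap and for the constant of a game

In this section $\mathcal G=(-1,1)$, except in Corollary 6.4. The lower estimates hold for arbitrary games, whose payoffs need not be affine in any variable. We first show that convexity makes such a game almost bilinear on short parameter intervals.

**Lemma 6.1.** *Consider a game with constant $L$, strategy sets in the unit balls, and value $\tilde f$. Let $E\subset[0,r]$ be finite, where $0<r\le1/4$. Then there are vectors $\xi_a,\eta_b$ in a Hilbert space, with $\|\xi_a\|\,\|\eta_b\|\le4L$, such that*

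$$\tilde f(b)-\tilde f(a)\le\langle\xi_a,\eta_b\rangle(b-a)+7L\sqrt r\,|b-a|\qquad(a,b\in E).\tag{6.1}$$

*Proof.* Choose saddle points $(y_a,z_a)$ for $a\in E$, and note that $\tilde f$ is $L$-Lipschitz. Fix $b\in E$ and put $h(y)=\partial_xF(b,y,z_b)$. For a probability vector $\nu$ on $E$ let $y_\nu=\sum\nu_ay_a$ and

$$\Theta(x)=\sum_a\nu_aF(x,y_a,z_b)-F(x,y_\nu,z_b).$$

By convexity $\Theta\ge0$, and $\Theta'$ is $2L$-Lipschitz. We have

$$F(b,y_a,z_b)\le\tilde f(a)+Lr\le\tilde f(b)+2Lr,\qquad F(b,y_\nu,z_b)\ge\tilde f(b),$$

so $\Theta(b)\le2Lr$. From $\Theta(b\pm\sqrt r)\ge0$ we get $|\Theta'(b)|\le3L\sqrt r$. Hence, for any two probability vectors,

$$\sum_a(\nu_a-\nu_a')h(y_a)\le L\|y_\nu-y_{\nu'}\|+6L\sqrt r .$$

By the finite-dimensional minimax theorem there is a vector $v_b$ with $\|v_b\|\le L$ such that

$$\sum_a(\nu_a-\nu'_a)\left(h(y_a)-\langle v_b,y_a\rangle\right)\le6L\sqrt r\quad\text{for all }\nu,\nu' .$$

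Put $\xi_a=(y_a,1)$ and $\eta_b=(v_b,\ h(y_b)-\langle v_b,y_b\rangle)$. Then $|\langle\xi_a,\eta_b\rangle-h(y_a)|\le6L\sqrt r$ and $\|\xi_a\|\,\|\eta_b\|\le\sqrt{10}\,L$. It remains to note that

$$\tilde f(b)-\tilde f(a)\le F(b,y_a,z_b)-F(a,y_a,z_b)\le h(y_a)(b-a)+Lr|b-a|.\qquad\square$$

**Theorem 6.2.** *For every modulus $\omega$ there is a function $f_\omega$ on $(-1,1)$, with $|f_\omega(x)-f_\omega(x')|\le4\omega(|x-x'|)$, which has the following property. If the value of a game with constant $L$ and strategy sets in the unit balls is within $\delta$ of $f_\omega$, then*

$$\omega^*(t)\le C(Lt+\delta)\qquad\text{for all }t\in(0,1].\tag{6.2}$$

*Proof.* Let $b_j=4^j\omega(4^{-j})$, a non-decreasing sequence, and

$$\mathcal J=\{j\ge1:\omega(4^{-j})\ge3\omega(4^{-j-1})\}.$$

Choose signs $\sigma_j=\pm1$ alternating along $\mathcal J$. For finite sums with digits $d_j\in\{0,1\}$ define

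$$f_\omega\Big(\sum_{j\in\mathcal J}d_j4^{-j}\Big)=\sum_{j\in\mathcal J}\sigma_jd_j\,\omega(4^{-j}),$$

and put $f_\omega(x)=\omega(|x|)$ for $x\le0$.

The numbers $\omega(4^{-j})$ decrease along $\mathcal J$ by a factor of at least 3. So, if two sums $x<x'$ first differ in digit $j$, then

$$\tfrac23\le4^j(x'-x)\le\tfrac43,\qquad\tfrac12\le\frac{\sigma_j(f_\omega(x')-f_\omega(x))}{\omega(4^{-j})}\le\tfrac32.\tag{6.3}$$

Thus $f_\omega$ has modulus $4\omega$ where it is defined. McShane's formula extends it to $(-1,1)$ with the same modulus.

The value of the game is $L$-Lipschitz. Comparing it at $0$ and $-4^{-j}$, we get

$$b_j\le L+2\delta4^j.\tag{6.4}$$

Fix an integer $J\ge1$, and let $j_1>\dots>j_k$ be the elements of $\mathcal J$ in $(J,2J]$. We claim that

$$\sum_{h=1}^kb_{j_h}\le C(L+16^J\delta).\tag{6.5}$$

Assume $k\ge1$, and let $x_0<\dots<x_{2^k-1}$ be the sums which use only these digits. They lie in $[0,4^{-J}]$. We say that a pair $i\ne l$ has *level* $h$ if the smallest dyadic block of integers containing both has length $2^h$. Then $x_i$ and $x_l$ first differ in digit $j_h$.

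Let $Q_{il}=Q_{li}$ be the slope of $f_\omega$ between $x_i$ and $x_l$. Apply Lemma 6.1 with $r=4^{-J}$, and write $\xi_i,\eta_l$ for the resulting vectors. By (6.1) and (6.3), for a pair of level $h$,

$$\sigma_{j_h}Q_{il}\ge\tfrac38b_{j_h},\qquad\operatorname{sgn}(l-i)\left(Q_{il}-\langle\xi_i,\eta_l\rangle\right)\le7L2^{-J}+3\delta4^{j_h}.\tag{6.6}$$

Consider the matrices with zero diagonal given by

$$H_{il}=\frac1{l-i},\qquad S_{il}=\sigma_{j_h}2^{-h}\quad\text{for a pair of level }h .$$

Hilbert's inequality gives $\|H\|\le\pi$ (see [13]). If $E_h$ is the averaging projection over dyadic blocks of length $2^h$, then $S=\sum_{h=1}^k\sigma_{j_h}(E_h-\frac12E_{h-1})$. An alternating sum of nested orthogonal projections has norm at most 1, so $\|S\|\le3/2$.

Thus $M=H+S$ has norm at most 5. Since $|S_{il}|\le|H_{il}|$, we also have $M_{il}=|M_{il}|\operatorname{sgn}(l-i)$ and $|M_{il}|\le2|H_{il}|$.

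Within a block of length $2^h$, at most $2d$ ordered pairs of level $h$ have $|l-i|=d$. Therefore, summing over all pairs of level $h$,

$$\sum|M_{il}|\le4\cdot2^k,\qquad\sum|S_{il}|=2^{k-1}.$$

Multiply the second inequality in (6.6) by $|M_{il}|$ and sum over all pairs. Since $H$ is skew-symmetric, $\sum H_{il}Q_{il}=0$. Moreover, $\sum M_{il}\langle\xi_i,\eta_l\rangle\le5\cdot2^k\cdot4L$. After division by $2^k$ we obtain

$$\frac3{16}\sum_{h=1}^kb_{j_h}\le20L+4\sum_{h=1}^k\left(7L2^{-J}+3\delta4^{j_h}\right).$$

As $k\le J$ and $j_h\le2J$, this proves (6.5).

For $j\notin\mathcal J$ we have $b_j\le3(b_{j+1}-b_j)$. Hence the indices in $(J,2J]$ outside $\mathcal J$ contribute at most $3b_{2J+1}$ to $\sum b_j$. By (6.4), (6.5) and the monotonicity of $b_j$,

$$N(16^{-J})\le5\sum_{j=1}^{2J}b_j\le10\sum_{j=J+1}^{2J}b_j\le C(L+16^J\delta).$$

Choosing $J$ with $16^{-J}\le t\le16^{1-J}$ gives (6.2). $\square$

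**Corollary 6.3.** *Every game with constant $\kappa$ and value $f_\omega$ satisfies*

$$\omega^*(\varepsilon)\le C\kappa(\varepsilon+\gamma(\varepsilon)),\qquad0<\varepsilon<1 .$$

*In particular, $\gamma(\varepsilon)\ge c\,\omega^*(\varepsilon)/\kappa$ for all small $\varepsilon$. So the order in (1.3) is best possible for every modulus.*

*Proof.* Fix $\varepsilon$ and put $R^2=1+\gamma(\varepsilon)/\varepsilon$. Restrict the regularized payoff to strategies of norm at most $R$, and rescale the strategies by $1/R$. By (3.1), the result is a game with strategy sets in the unit balls, constant $\kappa R^2$, and value $f(\varepsilon,\cdot)$. This value is within $\gamma(\varepsilon)$ of $f_\omega$. Apply (6.2) with $t=\varepsilon$. The second assertion follows because $N(\varepsilon)\ge\omega(1)\log(1/\varepsilon)\to\infty$. $\square$

**Corollary 6.4.** *Let $L(n,\delta)$ be the infimum of the numbers $L$ with the following property: every 1-Lipschitz function on the open unit ball of $\mathbb R^n$ is within $\delta$ of the value of a finite-dimensional game with constant $L$ and strategy sets in the unit balls. Then*

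$$c\log\frac1\delta\le L(n,\delta)\le C\log\frac1\delta\qquad(n\ge1,\ 0<\delta\le1/2).$$

*Proof.* For the upper estimate, apply Proposition 2.6 and Theorem 5.5 with $\omega$ a multiple of $\min\{t,1\}$ and with $t=c\delta^2$. The error is at most $Ct(1+\log(1/t))\le\delta$ if $c$ is small. Rescaling the strategies into the unit balls gives the constant $CN(t)\le C\log(1/\delta)$.

For the lower estimate, take $\omega(t)=\frac14\min\{t,1\}$ and the function $f_\omega(x_1)$. Restrict the parameter to the first axis and use (6.2) with $t=\delta$, recalling that $L\ge1$. $\square$

**Remark 6.5.** In the game of Corollary 5.3 (iii), both $\|y(\varepsilon,x)\|^2$ and $\|z(\varepsilon,x)\|^2$ are of order $\log(1/\varepsilon)$. By (3.3) and Theorem 5.1 (iii), regularizing only one player gives an error of order $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. For the Lipschitz function $f_\omega$ used in Corollary 6.4, Corollary 6.3 shows that no representation avoids a gap of this size. Nevertheless, the regularization (1.2), with the same parameter for both players, has error $O(\varepsilon)$, because the two logarithmic terms cancel.

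## References

[1] A. B. Aleksandrov, V. V. Peller: Operator Hölder–Zygmund functions, Adv. Math. 224 (2010) 910–966.

[2] G. Ashkenazi-Golan, E. Solan, A. Zseleva: Characterizing the value functions of polynomial games, arXiv:1910.06798 (2019).

[3] H. Attouch, D. Azé: Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method, Ann. Inst. H. Poincaré Anal. Non Linéaire 10 (1993) 289–312.

[4] A. Beck, M. Teboulle: Smoothing and first order methods: a unified framework, SIAM J. Optim. 22 (2012) 557–580.

[5] X. Chen: Smoothing methods for nonsmooth, nonconvex minimization, Math. Programming 134 (2012) 71–99.

[6] I. Ekeland, R. Temam: Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976.

[7] L. C. Evans, P. E. Souganidis: Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations, Indiana Univ. Math. J. 33 (1984) 773–797.

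[8] V. V. Gorokhovik, M. A. Trafimovich: Minimax and maximin representations of positively homogeneous functions through linear functions, Doklady Nats. Akad. Nauk Belarusi 60, No. 3 (2016). (in Russian)

[9] V. Krivchenko, A. Gasnikov, D. Kovalev: Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem, arXiv:2608.11412 (2026).

[10] S. Kwapień, A. Pełczyński: The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[11] J.-M. Lasry, P.-L. Lions: A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[12] E. Levitin, R. Tichatschke: On smoothing of parametric minimax-functions and generalized max-functions via regularization, J. Convex Analysis 5 (1998) 199–220.

[13] H. L. Montgomery, R. C. Vaughan: Hilbert's inequality, J. London Math. Soc. (2) 8 (1974) 73–82.

[14] Yu. Nesterov: Smooth minimization of non-smooth functions, Math. Programming 103 (2005) 127–152.
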